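# Forever Together: Herding Under Aging Control With Shared Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile user who weighs the age of messages against the cost of scanning for WiFi should sleep until the age reaches a threshold, and then scan until an update arrives. Passengers of a bus, however, meet the same access points. We ask what this does to the network load, in the aging control model of Altman, El-Azouzi, Menasché and Xu, with WiFi only and contacts that are i.i.d. across time slots. Users who share all contacts and a threshold $s$ eventually update in the same slots forever. We find the exact law of the time this takes from the worst initial state; its mean is cubic in $s$. We then allow contacts to be partly shared, and let users redraw their thresholds independently after each update. We prove a lower bound on the correlation between the updates of two users. For positively correlated contacts, it is attained exactly when the threshold varies by at most one slot. One slot of jitter yields an exponential tail bound on the steady state load that depends on the thresholds and the population size only through the mean load. For fully shared contacts, it is also asymptotically the cheapest randomized threshold that reaches a given correlation, as the optimal threshold grows.

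## 1 Introduction

Applications such as news feeds deliver small messages whose value decays with age. Altman *et al.* [1] introduced *aging control* to decide when a smartphone should spend energy looking for an update. If only WiFi is available and contacts are i.i.d. across slots, they show that a threshold policy is optimal. They also let a publisher steer the threshold through a bonus, subject to a budget on the *expected* number of messages per slot.

The users in [1] ride buses, so many of them see the same contacts. This has no effect on the expected load, but it may change how the load is spread over time. Synchronized users do appear in the trace-driven simulations of [1, Appendix D.3], where they are attributed to a common initial state. We show that under the i.i.d. contact model, with contacts fully shared, different initial states only postpone synchronization. We call this phenomenon *herding*. *Our first goal is to quantify herding.*

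The usual remedy for synchronization is to add jitter to timers. Here the timer has been optimized, so jitter costs reward. *Our second goal is to determine what jitter buys, and at what price.*

We address two questions,

1. how long do users who share contacts take to herd?
2. how should thresholds be randomized to keep the load smooth?

Our contributions, all for WiFi users with contacts that are i.i.d. across slots, are as follows.

**Time to herd:** For fully shared contacts and a common threshold, we obtain the generating function, mean and limit law of the herding time from the worst initial state (Proposition 4.1).

**Load analysis:** For any degree of sharing and any common distribution of the threshold, we bound the correlation between users from below and identify the cases of equality (Proposition 4.2). With one slot of jitter, we prove an exponential tail bound on the load that is uniform in the thresholds (Proposition 4.3).

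**Price of jitter:** For fully shared contacts and large thresholds, we find to first order the least reward that a randomized threshold must give up to reach a target correlation (Proposition 5.1). When the budget falls strictly between the loads of two consecutive thresholds that the publisher can induce, a suitable bonus makes jitter free (Proposition 5.2).

We explain the mechanism in §2 and define the model in §3. The analysis is in §4 and the price of jitter in §5. Limitations, related work and conclusions follow in §6–§8. Proofs are in the appendices.

## 2 Why Do Users Herd?

**Users standpoint.** Suppose that one passenger is still scanning when another wakes up. Both are served at the next contact. If they have the same threshold, they then sleep and wake together, and nothing separates them again. Neither user is harmed, so neither has a reason to react.

**Service provider standpoint.** Suppose that $N$ users each update once every $\mu$ slots on average. The provider budgets for $N/\mu$ messages per slot. A herd respects this budget, but sends $N$ messages in some slots and none in the others.

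## 3 Model

**A single user.** We recall the WiFi model of [1]. In each slot a user is active or inactive, and has a contact with probability $p\in(0,1)$. Let $q=1-p$. An active user with a contact gets an update, and the age is one in the next slot. Otherwise the age grows by one.

Age $x$ yields utility $U(x)$, where $U$ is non-increasing and $U(x)=0$ for $x\ge M$. An active slot costs $G$. An update costs $P-B$, where $P$ is the price and $B\in[0,P]$ is the bonus. The policy with *threshold* $s\in\{1,\dots,M\}$ is active exactly when the age is at least $s$. By [1, Proposition 3.1], the average reward is maximized by such a policy or by never being active.

**Shared contacts.** We now consider $N$ users.

**Assumption 3.1 (Common link quality).** There are i.i.d. random variables $\omega_t\in[0,1]$ with mean $p$. Given these variables, contacts are independent across users and slots, and each user has a contact in slot $t$ with probability $\omega_t$.

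Each user thus sees the contact process of [1]. The contacts of two users in the same slot have correlation coefficient
$$\rho=\operatorname{Var}(\omega_t)/(pq)\in[0,1].$$
Contacts are independent when $\rho=0$ and *fully shared* when $\rho=1$.

**Randomized thresholds.** After each update, a user draws a new threshold $W\in\{1,\dots,M\}$, independently of everything else. Unless stated otherwise, all users draw from the same distribution. With $W'$ an independent copy of $W$, let
$$\mu=E[W]+q/p,\qquad g=\tfrac12E|W-W'|.$$
Here $\mu$ is the mean time between updates, and $g$ is half the Gini mean difference of $W$.

*One-slot jitter* with parameters $(s,\theta)$ takes $W=s+1$ with probability $\theta$ and $W=s$ otherwise. It has $g=\theta(1-\theta)$. Fixed thresholds are the case $\theta=0$.

**State dynamics.** The *state* $y_t$ of a user is the number of slots left before activation. A positive state decreases by one per slot. State $0$ means active; it moves to $W-1$ upon a contact and is otherwise kept. A cycle has $1/p$ active slots on average, and visits state $x\ge1$ exactly when $W>x$. Hence the steady state probabilities are
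$$\pi_0=\frac1{p\mu},\qquad \pi_x=\frac{\Pr(W>x)}{\mu},\quad x\ge1. \tag{1}$$
After $M$ slots without any contact, all users are active. The joint chain of the $N$ users therefore converges geometrically to a unique steady state.

**Load.** In steady state, let $L$ be the number of updates in a slot and let $Q=E[L]$. Let $\kappa$ be the correlation coefficient of the update indicators of two users in the same slot. Then
$$Q=N/\mu,\qquad \operatorname{Var}(L)=Q\,(1-1/\mu)\,\bigl(1+(N-1)\kappa\bigr). \tag{2}$$
A herd has $\kappa=1$. Our bounds on both the variance and the tail of $L$ involve the parameter
$$\gamma=q(1-\rho)+pg\,(p+\rho q). \tag{3}$$
It vanishes exactly when contacts are fully shared and the threshold is fixed.

## 4 Model Analysis

We study, in turn, (a) the time to herd, (b) the correlation between users and (c) the peak load.

### 4.1 Time to Herd

Let $\rho=1$ and let all users have the fixed threshold $s\ge2$. At slot $0$, place one user in each of the states $0,\dots,s-1$. Let $\tau$ be the first slot in which all their states agree. Every other initial population has herded by slot $\tau$, since each of its members follows one of these $s$ users.

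**Proposition 4.1.** *For $0<z<1$, define $\zeta>0$ and $u_j$ by*
$$\cosh\zeta=\frac{1+q^2z-p^2z^s}{2q\sqrt z},\qquad u_j=z^{(j-1)/2}\,\frac{\sinh j\zeta}{\sinh\zeta}.$$
*Then*
$$E[z^\tau]=\frac{z^{s-1}\bigl(1+p\sum_{j=1}^{s-1}z^j\bigr)}{u_s-qz\,u_{s-1}}, \tag{4}$$
$$\boxed{E[\tau]=s-1+\frac{p\,s(s-1)(ps+1+2q)}{6q}.} \tag{5}$$
*For fixed $p$ and $s\to\infty$, the variable $q\tau/(p^2s^3)$ converges in distribution to the law with Laplace transform $\sqrt v/\sinh\sqrt v$.*

For illustration, take the median contact probability $p=0.53$ and the five-minute slots of [1]. Then (5) gives about one hour for $s=4$ and six hours for $s=8$.

### 4.2 Correlation Between Users

**Proposition 4.2.** *For every $\rho\in(0,1]$ and every distribution of $W$,*
$$\boxed{\kappa\ \ge\ \frac{\rho q}{\rho q+p\mu\gamma}.} \tag{6}$$
*Equality holds if and only if $W$ is supported on one integer or on two consecutive integers.*

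Two cases of equality are worth noting.

**Fixed threshold.** Here
$$\frac{1-\kappa}{\kappa}=(ps+q)\,\frac{1-\rho}{\rho}.$$
The users remain strongly correlated as long as $1-\rho$ is small compared with $1/(ps+q)$.

**One-slot jitter with fully shared contacts.** Here $\kappa=q/\bigl(q+p^2\mu\theta(1-\theta)\bigr)$. For $0<\theta<1$, (2) gives
$$\frac{\operatorname{Var}(L)}{Q^2}\le\frac1Q+\frac{q}{p^2\theta(1-\theta)}.$$
Without jitter, the left side equals $\mu-1$. Thus the width of the jitter need not grow with the threshold.

### 4.3 Peak Load

A variance bound leaves room for rare, very large bursts. The next result controls them, and allows users to have different thresholds.

**Proposition 4.3.** *Let $\rho\in[0,1]$, and let user $i$ adopt one-slot jitter with parameters $(s_i,\theta)$. Let $Q$ be the mean load, and let $\gamma$ be given by (3) with $g=\theta(1-\theta)$. In steady state,*
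$$\boxed{\Pr(L\ge j)\le2\Bigl(1+\frac{p\gamma}{16\,Q}\Bigr)^{-j},\qquad j\ge0.} \tag{7}$$
*Conversely, if $\rho=1$ and all $s_i=s$, then $E[e^{cL/Q}]\ge pq^{s-1}e^{cs}$ for every $c\ge0$.*

Suppose that $\gamma>0$. By a union bound, with probability at least $1-\varepsilon$ the largest load over $n$ steady state slots is at most
$$\Bigl(1+\frac{16Q}{p\gamma}\Bigr)\ln\frac{2n}{\varepsilon}.$$
A herd, in contrast, has peak load $\mu Q$. The converse shows that $E[e^{cL/Q}]$ is unbounded in $s$ when $c>\ln(1/q)$. Hence no tail bound on $L/Q$ that is uniform in $s$ can decay faster than exponentially.

## 5 The Price of Jitter

### 5.1 Fixed Bonus

Let $r(w)$ be the average reward of the fixed threshold $w$. Suppose that a threshold $s^\star$ with $2\le s^\star\le M-1$ is optimal, and let
$$\mu^\star=s^\star+q/p,\qquad R(w)=(w+q/p)\bigl(r(s^\star)-r(w)\bigr).$$
Thus $R(w)$ is the reward lost in a cycle with threshold $w$. Let $R_1=\min\{R(s^\star-1),R(s^\star+1)\}$. The *loss* of a policy is $r(s^\star)$ minus its average reward.

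> **Jitter Problem:** Given $\kappa_0\in(0,1)$, choose the distribution of $W$ so as to minimize the loss, subject to $\kappa\le\kappa_0$.

**Proposition 5.1.** *Let $\rho=1$, and assume that*
$$\eta=\frac{q(1-\kappa_0)}{p^2\mu^\star\kappa_0}\le\frac1{16}.$$
*The infimum $\ell^\star$ of the loss in the Jitter Problem satisfies*
$$(1-2\eta)\frac{R_1\eta}{\mu^\star}\le\ell^\star\le(1+6\eta)\frac{R_1\eta}{\mu^\star}.$$
*The upper bound is met by the one-slot jitter that uses the cheaper neighbor of $s^\star$ with probability $\eta(1+4\eta)$, and $s^\star$ otherwise.*

For fixed $p$ and $\kappa_0$, we have $\eta\to0$ as $s^\star\to\infty$. One-slot jitter is therefore asymptotically optimal among randomized thresholds, for every non-increasing utility.

### 5.2 The Publisher Bonus

The publisher of [1, §6] must keep $Q$ at or below a budget $T$. With integer thresholds, part of the budget is typically left unused. The same randomization that uses it up also prevents herding.

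**Proposition 5.2.** *Let $N/T-q/p=s+\theta$, where $s\in\{1,\dots,M-1\}$ and $0<\theta<1$. Suppose that each of the thresholds $s$ and $s+1$ is optimal for some bonus in $[0,P]$. Then, for some bonus in $[0,P]$, one-slot jitter with parameters $(s,\theta)$ is optimal for the users. If all users adopt it, then $Q=T$ and, for every $\rho$,*
$$\Pr(L\ge j)\le2\Bigl(1+\frac{p^2\theta(1-\theta)}{16\,T}\Bigr)^{-j}.$$

At this bonus the users are indifferent between the two thresholds, so the application can toss the coin at no cost to them. If instead $N/T-q/p$ is an integer and users adopt that threshold, fully shared contacts produce a herd.

## 6 Discussion of Assumptions and Limitations

**Independence across slots.** We keep this assumption from [1], and we have not run the DieselNet traces. For any shared contact sequence, an outage of $s-1$ slots herds all users with threshold $s$. Our quantitative results, however, do not cover periodic routes or other correlations in time.

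**Class of policies.** Propositions 4.2 and 5.1 concern users who draw thresholds independently and stay active until served. They do not cover users who coordinate, interrupt a scan, or fall back on 3G.

**Constants.** The constant 16 in (7) has not been optimized, and we do not determine the best tail exponent.

## 7 Related Work

The model and the optimality of thresholds are due to Altman *et al.* [1]. Mixing two adjacent thresholds is a known way to meet a rate constraint for one source; see Ceran *et al.* [2]. Our concern is its effect on the joint behavior of many users. Populations with an age threshold have been analyzed in random access [3], where users interact through collisions. We know of no earlier analysis of the herding time, or of the load distribution, under shared contacts.

Floyd and Jacobson [4] showed that periodic routing messages synchronize, and quantified the randomization needed to prevent it. Le Roux Tardif [5] studies whether checkpointing jobs lock through contention. In both settings the agents affect one another, whereas our users only observe a common input.

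With a fixed threshold and fully shared contacts, our users perform a Kruskal count with card values $1$ and $s$. Lagarias *et al.* [6] analyze the coupling time of two counters for geometric and uniform card values, and report earlier work of Mallows on its mean. Gusev [7] finds a cubic expected merging time for pairs of states of the Černý automaton under random input. Proposition 4.1 gives, for our chain, the whole law of the time until *all* states merge. Its limit is the law found by Zhou [8] for coalescing Brownian motions on a circle. We borrow the decomposition into gaps from that setting, and the antisymmetric product from Karlin and McGregor [9].

The flow of users among states resembles the flow of weight in the $q$-model of Coppersmith *et al.* [10]. They obtain exponential tails exactly for a special family of weights, and by mean field arguments and simulation for others. The proof of Proposition 4.3 uses a supermartingale and needs no explicit steady state. Two-point correlations of the $q$-model are computed in [11]. Treating two walks in a common environment as a local perturbation of independent walks, as in Appendix B.1, is standard [12]. The additional ingredient behind (6) is Lemma B.1.

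## 8 Conclusion

Under fully shared i.i.d. contacts, a common fixed threshold turns a population into a single herd, within an expected time that is cubic in the threshold. A budget on the mean load does not detect this. One slot of jitter replaces the herd by a load with an exponential tail, however large the threshold is.

## Appendix A: Proof of Proposition 4.1

A slot with a contact permutes the states $0,\dots,s-1$. A slot without one maps $y$ to $\max(y-1,0)$. Hence two users can merge only into state $0$. Also $\tau<\infty$ almost surely, because $s-1$ consecutive slots without a contact merge all users.

### A.1 Gaps

Let user $x\in\{0,\dots,s-1\}$ start in state $x$, and let $n^x_t$ count this user's updates before slot $t$. Add a fictitious user $s$ with $y^s_t=y^0_t$ and $n^s_t=n^0_t-1$. For $0\le x\le s-1$, define the gap
$$\Delta^x_t=y^{x+1}_t-y^x_t+s\,(n^x_t-n^{x+1}_t).$$
All gaps start at $1$, and their sum is always $s$.

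For any user, $t+y_t-sn_t$ increases by one in an active slot without a contact, and is otherwise unchanged. So a gap changes by at most one per slot. A gap is a multiple of $s$ exactly when its two users have the same state, and from then on it is constant. Therefore $\Delta^x_t\in[0,s]$, which implies $n^x_t-n^{x+1}_t\in\{0,1\}$.

Let $\tau_x$ be the time at which gap $x$ reaches $\{0,s\}$. Exactly one gap ends at $s$. When it gets there all other gaps are zero, so for this gap $\tau_x=\tau$. Thus
$$E[z^\tau]=\sum_{x=0}^{s-1}E\bigl[z^{\tau_x};\ \Delta^x_{\tau_x}=s\bigr]. \tag{8}$$

### A.2 Martingales

Since $1-q\sqrt z>p>pz^{s/2}$, the expression defining $\cosh\zeta$ exceeds one. Let $\alpha=\sqrt z\,e^{-\zeta}$ and $\beta=\sqrt z\,e^{\zeta}$. Then
$$\alpha\beta=z,\qquad(1-q\alpha)(1-q\beta)=p^2z^s,\qquad u_j=\frac{\beta^j-\alpha^j}{\beta-\alpha}.$$
Put $F(a)=pa^s/(1-qa)$, so that $F(\alpha)F(\beta)=1$. For $a\in\{\alpha,\beta\}$, let
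$$Z^x_t(a)=a^{\,t+y^x_t}F(a)^{-n^x_t}.$$
This quantity changes only when user $x$ is active. It is then multiplied by $a$ with probability $q$, and by $a^s/F(a)$ with probability $p$. The mean of this factor is one.

Before $\tau_x$, at most one of the users $x$ and $x+1$ is active in any slot. Hence
$$X_t=Z^x_t(\alpha)Z^{x+1}_t(\beta)-Z^x_t(\beta)Z^{x+1}_t(\alpha),$$
stopped at $\tau_x$, is a martingale. It is bounded, because $\alpha\beta<1$, $F(\alpha)F(\beta)=1$, and the two counts differ by at most one.

At $\tau_x$ both states are $0$. So $X_{\tau_x}=0$ if the gap is $0$, and $X_{\tau_x}=z^{\tau_x}(F(\beta)-F(\alpha))$ if the gap is $s$. For $x\le s-2$ we have $X_0=z^x(\beta-\alpha)$. For $x=s-1$,
$$X_0=\alpha^{s-1}F(\beta)-\beta^{s-1}F(\alpha)=\frac{\beta-\alpha}{pz}.$$
Optional stopping and (8) give
$$\bigl(F(\beta)-F(\alpha)\bigr)E[z^\tau]=(\beta-\alpha)\Bigl(\frac1{pz}+\sum_{x=0}^{s-2}z^x\Bigr).$$
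Since $F(\beta)-F(\alpha)=(\beta-\alpha)(u_s-qzu_{s-1})/(pz^s)$, this is (4).

### A.3 Mean and limit law

The ratio $\sinh j\zeta/\sinh\zeta$ is a polynomial in $\cosh\zeta$, with value $j$ and derivative $(j^3-j)/3$ at $\cosh\zeta=1$. At $z=1$, the derivative of $\cosh\zeta$ with respect to $z$ is $-p(ps+q)/(2q)$. Therefore
$$u_j(1)=j,\qquad u_j'(1)=\frac{j(j-1)}2-\frac{(j^3-j)\,p\,(ps+q)}{6q}.$$
At $z=1$, the denominator of (4) has value $ps+q$ and derivative
$$\frac{ps(s-1)}2-\frac{p\,(ps+q)\,s(s-1)(ps+1+2q)}{6q}.$$
The bracket in the numerator has value $ps+q$ and derivative $ps(s-1)/2$. Logarithmic differentiation yields (5).

Finally, fix $v>0$ and take $z=\exp(-vq/(p^2s^3))$. Then $z^s\to1$ and $\cosh\zeta-1\sim v/(2s^2)$, so $s\zeta\to\sqrt v$. The numerator of (4) is asymptotic to $ps$, and the denominator to $ps\sinh\sqrt v/\sqrt v$. The continuity theorem for Laplace transforms completes the proof. ∎

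## Appendix B: Proof of Proposition 4.2

Let $f_n=\Pr(y_n=0\mid y_0=0)$ for $n\ge0$, and $f_n=0$ for $n<0$. A user starting in state $x$ is active in slot $n$ with probability $f_{n-x}$. Conditioning on the first slot,
$$f_n=qf_{n-1}+pE[f_{n-W}],\qquad n\ge1. \tag{9}$$
Let
$$D_n=f_n-f_{n-1},\qquad C=\sum_{n\ge0}D_n^2,\qquad c(d)=\frac12\sum_{n\in\mathbb Z}(f_n-f_{n-d})^2.$$
The sums converge because $f_n\to\pi_0$ geometrically. Note that $D_0=1$, that $c$ is even, and that $c(0)=0$ and $c(1)=C/2$.

### B.1 The correlation in terms of $C$

Consider two users in steady state, with states $y$ and $y'$. Let $m$ be the probability that both are active, and let $a_n=E[f_{n-y}f_{n-y'}]$. Then $a_0=m$ and $a_n\to\pi_0^2$.

For $n\ge1$, stationarity allows us to evaluate $a_{n-1}$ at the states of the next slot. Given the present states, the two factors then have conditional means $f_{n-y}$ and $f_{n-y'}$. They are conditionally independent unless both users are active.

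If both are active, the factors are independent given the two contact indicators. By (9), a factor with contact indicator $e$ has mean $f_{n-1}+eD_n/p$. The two indicators have covariance $\rho pq$. Hence
$$a_{n-1}=a_n+m\rho\,(q/p)\,D_n^2.$$
Summing over $n\ge1$ gives $m\,(p+\rho q-\rho qC)=p\pi_0^2$. In particular, the bracket is positive.

Both users update with probability $J=mE[\omega_t^2]=mp(p+\rho q)$. Since $\kappa=(\mu^2J-1)/(\mu-1)$ and $\pi_0=1/(p\mu)$,
$$\kappa=\frac{\rho qC}{(\mu-1)(p+\rho q-\rho qC)}. \tag{10}$$

### B.2 An identity for $C$

Consider a random variable equal to $f_{n-1}$ with probability $q$ and to $f_{n-W}$ with probability $p$. For $n\ge1$ its mean is $f_n$. Computing its variance in two ways,
$$qf_{n-1}^2+pE[f_{n-W}^2]-f_n^2=(q/p)D_n^2+p\operatorname{Var}(f_{n-W}).$$
We sum over $n\ge1$. For $w\ge1$ we have $\sum_{n\ge1}(f_{n-w}^2-f_n^2)=1-w\pi_0^2$. So the left side sums to $1-(q+pE[W])\pi_0^2=1-\pi_0$. The right side sums to $(q/p)(C-1)+pE[c(W-W')]$. Multiplying by $p$ and rearranging,
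$$1-1/\mu=qC+p^2E[c(W-W')]. \tag{11}$$

### B.3 A maximum principle

**Lemma B.1.** *For $0\le d\le M$, we have $c(d)\le d\,c(1)$. The inequality is strict if $d\ge2$ and $\Pr(W\ge2)>0$.*

*Proof.* For $d\in\mathbb Z$, let $b(d)=c(d+1)-c(d)$. Factoring the differences of squares,
$$b(d)=\frac12\sum_{j\ge0}D_j\,(2f_{j+d}-f_j-f_{j-1})=\sum_{j\ge0}D_jf_{j+d}-\frac{\pi_0^2}2.$$
For $d\ge1$, (9) applies to every $f_{j+d}$ in this sum. Hence
$$b(d)=q\,b(d-1)+pE[b(d-W)],\qquad d\ge1. \tag{12}$$
Since $c$ is even, we also have $b(-d-1)=-b(d)$.

Let $b^*=\max_{0\le d\le M}|b(d)|$. For $1\le d\le M$, every value of $b$ on the right of (12) has modulus at most $b^*$. If $|b(d)|=b^*$, then (12) forces $b(d-1)=b(d)$, and by iteration $b(d)=b(0)$. As $b(0)=c(1)>0$, it follows that
$$-b(0)<b(d)\le b(0),\qquad0\le d\le M.$$
Summing the upper bound gives $c(d)\le d\,c(1)$.

If $W\ge2$, then $b(1-W)=-b(W-2)<b(0)$. When this has positive probability, (12) gives $b(1)<b(0)$, and the strict inequality follows. ∎

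### B.4 Concluding the proof

By the lemma, $E[c(W-W')]\le2g\,c(1)=gC$. Equality holds if and only if $|W-W'|\le1$ almost surely. By (11),
$$C\ge\frac{\mu-1}{\mu(q+p^2g)},$$
with the same cases of equality. For $\rho>0$, the right side of (10) is strictly increasing in $C$ while its denominator is positive. Therefore
$$\kappa\ge\frac{\rho q}{\mu(q+p^2g)(p+\rho q)-\rho q(\mu-1)}.$$
Since $(q+p^2g)(p+\rho q)-\rho q=p\gamma$, this is (6). ∎

## Appendix C: Proof of Proposition 4.3

We reveal the link qualities backward in time from slot $0$. Each one may raise the conditional probability that a user is active at slot $0$. We show that these fluctuations are paid for by the decrease of a quadratic potential.

### C.1 The potential

Fix a user with parameters $(s,\theta)$. For $n\ge0$, let $k_n$ be the probability, given the link qualities, that the user is active in slot $0$ when started active in slot $-n$. Set $k_n=0$ for $n<0$, and let $\tilde k_n=(1-\theta)k_n+\theta k_{n-1}$. Then $k_0=1$ and
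$$k_{n+1}=(1-\omega_{-n-1})\,k_n+\omega_{-n-1}\,\tilde k_{n+1-s},\qquad n\ge0. \tag{13}$$
Both $k_n$ and $\tilde k_n$ lie in $[0,1]$, and are measurable with respect to $\mathcal F_n=\sigma(\omega_{-1},\dots,\omega_{-n})$. By (1),
$$S_n:=(q+p\theta)k_n+p\sum_{j=0}^{s-1}\tilde k_{n-j}=\frac1{\pi_0}\sum_x\pi_xk_{n-x}. \tag{14}$$

Note that $\gamma=1-(1-pg)(p+\rho q)\in[0,1]$. Let $\lambda=\gamma/16$ and $\varphi(k)=\lambda(k+k^2)$, and define
$$\Lambda_n=(q+p\theta)\varphi(k_n)+p\sum_{j=0}^{s-1}\varphi(\tilde k_{n-j}).$$
Then $\Lambda_n\ge\lambda S_n$. By convexity,
$$\Lambda_0=(q+p\theta)\varphi(1)+p\varphi(1-\theta)\le\varphi(1)=2\lambda.$$

### C.2 The process $e^{\Lambda_n}$ is a supermartingale

Write $k=k_n$, $\delta=\tilde k_{n+1-s}-k$ and $\omega=\omega_{-n-1}$. By (13), $k_{n+1}=k+\omega\delta$ and $\tilde k_{n+1}=k+(1-\theta)\omega\delta$. The increment $I=\Lambda_{n+1}-\Lambda_n$ is therefore
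$$\begin{aligned}
I&=(q+p\theta)\bigl[\varphi(k+\omega\delta)-\varphi(k)\bigr]+p\bigl[\varphi(k+(1-\theta)\omega\delta)-\varphi(k+\delta)\bigr]\\
&=\lambda\bigl[(1+2k)(\omega-p)\,\delta+(\Omega-p)\,\delta^2\bigr],
\end{aligned}$$
where $\Omega=(1-pg)\omega^2$. We used $q+p\theta+p(1-\theta)=1$ and $q+p\theta+p(1-\theta)^2=1-pg$.

Since $E[\omega^2]=p(p+\rho q)$, we have $E[\Omega]=p(1-\gamma)$. Thus
$$E[I\mid\mathcal F_n]=-\lambda p\gamma\,\delta^2.$$
Any random variable $Y\in[0,1]$ with $E[Y]\le p$ satisfies
$$E[(Y-p)^2]\le(1-2p)E[Y]+p^2\le\max(p^2,pq)\le p.$$
We apply this to $\omega$ and to $\Omega$. As $1+2k\le3$ and $|\delta|\le1$, Minkowski's inequality gives
$$E[I^2\mid\mathcal F_n]\le16\lambda^2p\,\delta^2=\lambda p\gamma\,\delta^2.$$
Moreover $|I|\le4\lambda\le1$, so $e^I\le1+I+I^2$. Hence $E[e^I\mid\mathcal F_n]\le1$, and
$$E[e^{\lambda S_n}]\le E[e^{\Lambda_n}]\le e^{2\lambda}<2\qquad\text{for all }n\ge0. \tag{15}$$

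### C.3 From one user to the load

Start the users at slot $-n$ in independent states, each with its own distribution (1). Let $A_n$ be the number of users active in slot $0$. Given the link qualities, the users are independent, and by (14) user $i$ is active with probability $\pi^i_0S^i_n$.

We have $\sum_i\pi^i_0=Q/p$, so the weights $w_i=p\pi^i_0/Q$ sum to one. With $z=1+\lambda p/Q$, convexity and (15) give
$$E[z^{A_n}]=E\prod_i\bigl(1+\lambda w_iS^i_n\bigr)\le E\exp\Bigl(\lambda\sum_iw_iS^i_n\Bigr)\le\sum_iw_iE[e^{\lambda S^i_n}]\le2.$$
As $n\to\infty$, $A_n$ converges in distribution to the steady state number of active users, which is at least $L$. So $E[z^L]\le2$, and Markov's inequality gives (7).

### C.4 The converse

Let $\rho=1$ and $s_i=s$ for all $i$. Consider the event that slots $-(s-1),\dots,-1$ have no contact and slot $0$ has one. It has probability $pq^{s-1}$ and is independent of the states at slot $-(s-1)$.

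On this event, every user whose state was then at most $s-1$ updates in slot $0$. By (1), the expected number of such users is $N(\pi_0+(s-1)/\mu)\ge sQ$. Jensen's inequality gives $E[e^{cL/Q}]\ge pq^{s-1}e^{cs}$. ∎

## Appendix D: Proofs for §5

Let $\xi$ be the number of failed scans in a cycle, so that $\Pr(\xi=j)=pq^j$. The expected reward of a cycle with threshold $w$ is
$$V(w)=E\sum_{x=1}^{w+\xi}U(x)-G/p-P+B.$$
Its increments $E[U(w+1+\xi)]$ are non-increasing in $w$, so $V$ is concave. By the renewal reward theorem, $r(w)=V(w)/(w+q/p)$, and a randomized threshold earns $E[V(W)]/\mu$.

### D.1 Proof of Proposition 5.1

The function $R(w)=(w+q/p)\,r(s^\star)-V(w)$ is convex and non-negative, and vanishes at $s^\star$. Hence $R(w)\ge R_1|w-s^\star|$. With $d=E|W-s^\star|$, the loss satisfies
$$\ell=E[R(W)]/\mu\ge R_1d/\mu.$$
For $\rho=1$ we have $\gamma=pg$. By Proposition 4.2, the constraint $\kappa\le\kappa_0$ implies
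$$\mu g\ge\eta\mu^\star, \tag{16}$$
and it is equivalent to (16) for one-slot jitter.

*Lower bound.* We have $\mu\le\mu^\star+d$, and $g\le d$ by the triangle inequality. If $d\ge\eta$, then $d/\mu\ge\eta/(\mu^\star+\eta)$. If $d<\eta$, then (16) gives $d/\mu\ge\eta\mu^\star/\mu^2\ge\eta\mu^\star/(\mu^\star+\eta)^2$. In both cases, using $\mu^\star\ge1$,
$$\ell\ge\frac{R_1\eta\mu^\star}{(\mu^\star+\eta)^2}\ge(1-2\eta)\frac{R_1\eta}{\mu^\star}.$$

*Upper bound.* Use the cheaper neighbor with probability $t=\eta(1+4\eta)\le5\eta/4$. Then $\mu\ge\mu^\star(1-t)$ and $g=t(1-t)$, so
$$\mu g\ge\mu^\star t(1-2t)\ge\eta\mu^\star(1+4\eta)(1-5\eta/2)\ge\eta\mu^\star.$$
The policy is thus feasible. Its loss is
$$\frac{R_1t}{\mu}\le\frac{R_1\eta}{\mu^\star}\cdot\frac{1+4\eta}{1-5\eta/4}\le(1+6\eta)\frac{R_1\eta}{\mu^\star}.$$
The last step in each of these two displays uses $\eta\le1/16$. ∎

### D.2 Proof of Proposition 5.2

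Let $s+1$ be optimal at bonus $B_1$, and $s$ at bonus $B_2$. The difference $r(s)-r(s+1)$ is affine and strictly increasing in the bonus. It is non-positive at $B_1$ and non-negative at $B_2$, so it vanishes at some $B\in[B_1,B_2]$.

Let $\bar r$ be the common reward at $B$. The convex function $w\mapsto(w+q/p)\bar r-V(w)$ vanishes at $s$ and $s+1$, so it is non-negative at every threshold. Hence no threshold earns more than $\bar r$. Never being active earns zero. Also $\bar r\ge0$, because $r(s+1)\ge0$ at $B_1$ and rewards increase with the bonus. Thus $\bar r$ is the optimal reward.

One-slot jitter with parameters $(s,\theta)$ earns $E[V(W)]/\mu=\bar r$ and has $\mu=N/T$, so $Q=T$. Finally, $\gamma-pg=q(1-\rho)(1-pg)\ge0$, and the tail bound follows from (7). ∎
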